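# Plateaus and Stopping Rules for the Sum-of-Squares Hierarchies of Parrilo and Lasserre

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrilo's cones give nondecreasing lower bounds on the minimum of a quadratic form in $n$ variables over the simplex. These bounds can stand still below the minimum. We prove that the longest such plateau has length $\Theta(n)$: whenever two bounds $n$ levels apart agree, both are exact, and plateaus of length $n/4-O(1)$ occur. The stopping rule is stable. Uniformly in the level, the remaining error is bounded by a power of the observed improvement, and the best exponent is $\Theta(1/n)$. For all matrices of order five, and for almost all matrices of every order, each level strictly improves the bound until it is exact. When the order is unrestricted, every finite pattern of drops and plateaus occurs, even among the stability-number bounds of graphs. For Lasserre's hierarchy, we show that a generic linear perturbation removes all plateaus from any problem with a ball constraint. We also show that the longest plateau for quadratic programs over polytopes with $m$ inequalities has length $\Theta(m)$.

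**Keywords:** copositive cone, sum-of-squares hierarchy, stopping criterion, a posteriori error bound, stability number

**MSC Classification:** 90C22, 90C23, 90C20, 14P10

## 1 Introduction

A symmetric matrix $M$ is copositive when the form $q_M(y)=y^\top My$ is nonnegative on the nonnegative orthant. Parrilo [1] approximates the cone $\mathrm{COP}_n$ of such matrices from inside by

$$\mathcal K_n^{(r)}=\Big\{M\in\mathcal S^n:\ \big(\textstyle\sum_i x_i^2\big)^r q_M(x_1^2,\dots,x_n^2)\text{ is a sum of squares}\Big\}.$$

Let $\Delta$ be the standard simplex and $J$ the all-ones matrix. Each cone gives a lower bound for standard quadratic optimization [2]:

$$\lambda_r(M)=\max\{\lambda: M-\lambda J\in\mathcal K_n^{(r)}\}\ \le\ \lambda_*(M)=\min_{y\in\Delta}q_M(y).$$

The bounds converge to $\lambda_*(M)$. Suppose that one computes a further level and the bound does not move. Is it exact, and if not, how long must one wait for an improvement? We say that $M$ has a *plateau of length $k$* at level $r$ if

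$$\lambda_r(M)=\lambda_{r+k}(M)<\lambda_*(M).$$

The question is prompted by the work of Shen and Zhong [3]. They study the thresholds $\varepsilon_r(M)=\max\{0,-\lambda_r(M)\}$ and turn a strict drop between two levels into matrices separating the two cones. In this way they certify three strict steps for $n=5$. Their computed threshold profiles decrease strictly until they vanish, whereas those of the simpler coefficient hierarchy have plateaus. They also ask for graphs whose stability bound improves at a prescribed level.

This paper determines which profiles are possible and how long they can stall. The contributions are as follows.

1. **A stopping rule** (Theorem 3.1). For every $M$ and every $r$, the equality $\lambda_r(M)=\lambda_{r+n}(M)$ implies $\lambda_r(M)=\lambda_*(M)$. If the entries of $M$ lie in an interval of length one, then
$$\lambda_*-\lambda_r\le 2n\,(\lambda_{r+n}-\lambda_r)^{1/(n+3)}.$$
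2. **Order five never stalls** (Theorem 4.1). With the same normalization, $\lambda_*-\lambda_r\le\big(3(\lambda_{r+1}-\lambda_r)\big)^{2/3}$.
3. **The window and the exponent have the right order** (Theorem 5.1). Plateaus of length $\lfloor (n-11)/4\rfloor$ exist, and no fixed window allows an exponent better than $O(1/n)$.
4. **Generic instances never stall** (Theorem 6.1). After almost every linear perturbation of the objective, each level improves the bound until it is exact.
5. **Every profile occurs** (Theorems 7.3 and 8.1). Every nonincreasing sequence ending in zeros is a threshold profile. For graphs, the levels at which the stability bound improves can be any finite set of positive integers.
6. **Lasserre's hierarchy** (Theorems 9.2 and 9.3, Proposition 9.4). The generic statement holds for arbitrary polynomial data, and the linear window holds for quadratic programs over polytopes. For nonlinear constraints, a window independent of the coefficients exists for Schmüdgen's certificates but not for Putinar's.

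*Context and related work.*

*Rates of convergence.* A priori estimates bound the error in terms of the level. The rate $O(r^{-2})$ on the sphere [4] has recently been improved: Blomenhofer et al. [5] announce the optimal rate $\Theta(r^{-4})$ under a constraint qualification. Such rates force a plateau to end, but only after a number of levels that grows as its distance from the minimum shrinks. To our knowledge, no bound on plateau length independent of the level and the coefficients was available.

*Detecting exactness.* The standard test is flat truncation of an optimal moment matrix [6, 7]. For solutions of maximal rank it requires finitely many minimizers, which fails already for the Horn matrix. Our test compares optimal values only, and it succeeds exactly when the hierarchy converges finitely. Finite convergence is generic [8] and holds for all matrices of order five [9]. Those theorems do not describe the levels before convergence.

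*Conditioning and optimality conditions.* We use the conditioning operation of lift-and-project methods, where one round is known to remove every fractional vertex [10, 11]. Theorems 6.1 and 9.2 carry that idea to continuous problems. The averaged estimate in Theorem 6.1 is in the spirit of [12, 13]. Adding optimality conditions to a relaxation, or branching on them, is a known route to finite termination [14, 15]. Our main observation is that a stalled relaxation satisfies these conditions although they were never imposed.

*Lower bounds.* Long plateaus are familiar in Boolean optimization [16–19], and we import those examples. Theorem 7.3 is an analogue of the theorem that every nonincreasing convergence curve occurs for GMRES [20].

*Roadmap.* Section 2 sets up duality and states the results we cite. Sections 3 and 4 prove the stopping rules, and Section 5 their sharpness. Section 6 treats generic matrices. Sections 7 and 8 construct prescribed profiles, and Section 9 turns to Lasserre's hierarchy.

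### Notation

We write $\ell(y)=\sum_i y_i$, $y^S=\prod_{i\in S}y_i$, and $\operatorname{osc}(M)=\max_{ij}M_{ij}-\min_{ij}M_{ij}$. The spectral norm is $\|M\|_{\rm op}$, and $A_G$ is the adjacency matrix of a graph $G$.

## 2 Preliminaries

### 2.1 Certificates and states

Let $T_D$ be the convex cone generated by the forms $y^\beta h(y)^2$ of degree $D$. Splitting a sum of squares into parity classes gives the standard description [21]

$$M\in\mathcal K_n^{(r)}\iff \ell^r q_M\in T_{r+2}.$$

The cone $T_D$ is closed and $T_aT_b\subseteq T_{a+b}$. It contains every form of degree $D$ with nonnegative coefficients, so $\ell^D$ is an interior point.

A *state of level $r$* is a linear functional $L$ on forms of degree $r+2$ that is nonnegative on $T_{r+2}$ and satisfies $L(\ell^{r+2})=1$. Every polynomial of degree at most $r+2$ agrees on $\Delta$ with a unique form of degree $r+2$, and we evaluate $L$ on it through that form. A state therefore restricts to a state of each lower level, and its mean $L(y)$ lies in $\Delta$. The states of level $r$ form a compact convex set, and conic duality gives

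$$\lambda_r(M)=\min\{L(q_M): L\text{ a state of level }r\}.$$

We call a minimizing state *optimal*. We shall use

$$\min_{ij}M_{ij}\le\lambda_0\le\lambda_1\le\dots\le\lambda_*\le\min_i M_{ii}. \tag{1}$$

Pólya's theorem gives $\lambda_r\to\lambda_*$. A matrix is interior to $\mathcal K_n^{(r)}$ exactly when $\lambda_r>0$, and interior to $\mathrm{COP}_n$ exactly when $\lambda_*>0$.

### 2.2 Two lemmas

**Lemma 2.1 (Conditioning).** *Let $L$ be a state of level $r+k$ and let $p\in T_j$ with $j\le k$.*

1. *For every $M$, $L(p\,q_M)\ge\lambda_r(M)L(p)$.*
2. *If $L(p)>0$, then $L_p=L(p\,\cdot)/L(p)$ is a state of level $r$.*
3. *If $k=1$ and $L(q_M)=\lambda_r(M)$, then $L_{y_i}$ is optimal at level $r$ whenever $L(y_i)>0$.*

*Proof.* The first two statements follow from $p\,\ell^{k-j}T_{r+2}\subseteq T_{r+k+2}$. For the third, the numbers $L\big(y_i(q_M-\lambda_r)\big)$ are nonnegative and sum to zero. ∎

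**Lemma 2.2 (Substitution).** *Let $A$ be a nonnegative $n\times n'$ matrix whose columns sum to one. Then $\lambda_r(A^\top MA)\ge\lambda_r(M)$.*

*Proof.* The substitution $y\mapsto Ay$ fixes $\ell$ and sends each monomial to a form with nonnegative coefficients. It therefore maps certificates to certificates of the same degree. ∎

In particular, passing to a principal submatrix does not decrease $\lambda_r$. Duplicating a row and the corresponding column leaves $\lambda_r$ unchanged.

### 2.3 Three known results

**Theorem 2.3** (Dickinson, Dür, Gijben and Hildebrand [22]). *Every copositive $5\times5$ matrix with unit diagonal lies in $\mathcal K_5^{(1)}$. For $n\ge5$, no cone $\mathcal K_n^{(r)}$ equals $\mathrm{COP}_n$.*

**Theorem 2.4** (Grigoriev [16], Laurent [17]). *Let $N=2l+1$. Define a linear functional $E$ on $\mathbb R[x_1,\dots,x_N]$ by*

$$E(x^\alpha)=\prod_{j=0}^{k-1}\frac{N/2-j}{N-j},$$

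*where $k$ is the number of variables occurring in $x^\alpha$. Then $E(h^2)\ge0$ whenever $\deg h\le l$.*

By its definition, $E$ vanishes on the ideal generated by the polynomials $x_i^2-x_i$. A direct computation gives $E\big((\sum_i x_i-N/2)^2\big)=0$.

**Theorem 2.5** (Grigoriev [18], Schoenebeck [19]). *For every $D\ge3$ there are an unsatisfiable system of parity equations, each in three Boolean variables, and a linear functional $E$ on polynomials of degree at most $2D$, with the following properties:*

- *$E(1)=1$, and $E(h^2)\ge0$ for $\deg h\le D$;*
- *$E$ vanishes on multiples of each $x_i^2-x_i$;*
- *$E(\nu)=0$ whenever $\nu$ is the multilinear polynomial indicating that one given equation is violated.*

## 3 A stopping rule in every dimension

An optimal state at a stalled level stays optimal under conditioning. We show that it then satisfies the complementarity conditions of the quadratic program. Conditioning on at most $n$ variables selects one branch of these conditions, and the conditional mean is a true minimizer. The proof below does this with error terms.

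**Theorem 3.1.** *Let $n\ge3$, $r\ge0$, and $M\in\mathcal S^n$ with $\operatorname{osc}(M)\le1$. Then*

$$\lambda_*(M)-\lambda_r(M)\ \le\ 2n\,\big(\lambda_{r+n}(M)-\lambda_r(M)\big)^{1/(n+3)}.$$

*Proof.* Put $B=M-\lambda_rJ\in\mathcal K_n^{(r)}$, $q=q_B$ and $z=By$. By (1), the entries of $B$ lie in $[-1,1]$. Let $L$ be optimal at level $r+n$, and set $\delta=L(q)=\lambda_{r+n}-\lambda_r\in[0,1]$.

*Conditioning keeps the objective small.* Let $p$ be a monomial of degree $d\le n$. Both $p$ and $\ell^d-p$ have nonnegative coefficients, so Lemma 2.1 gives

$$0\le L(pq)\le\delta. \tag{2}$$

*The gradient is almost nonnegative.* Fix $j$ and $t\ge0$. Lemma 2.2, applied to $y\mapsto(y+t\ell(y)e_j)/(1+t)$, shows that the matrix of

$$q+2t\,\ell z_j+t^2B_{jj}\ell^2$$

lies in $\mathcal K_n^{(r)}$. Multiply this form by $p$ and apply $L$. By (2),

$$0\le\delta+2t\,L(pz_j)+t^2L(p)\qquad\text{for all }t\ge0.$$

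Hence, for every monomial $p$ of degree at most $n$,

$$L(pz_j)\ge-\sqrt{\delta\,L(p)}. \tag{3}$$

*Complementarity almost holds.* Let $i\in S\subseteq[n]$ and $p=y^{S\setminus\{i\}}$. Since $q=\sum_j y_jz_j$,

$$L(y^Sz_i)=L(pq)-\sum_{j\ne i}L(py_jz_j).$$

Each monomial $py_j$ has degree at most $n$, and $\sum_jL(py_j)=L(p)$. Inequalities (2), (3) and Cauchy–Schwarz give

$$L(y^Sz_i)\le\delta+\sqrt{n\,\delta\,L\big(y^{S\setminus\{i\}}\big)}. \tag{4}$$

*Selecting a branch.* Take any $\tau\in(0,1]$ with $\tau^{n+3}\ge\delta$. Choose $S$ to maximize $\tau^{-|S|}L(y^S)$, and put $\pi=L(y^S)$. Comparing $S$ with the empty set and with the sets that differ from it in one element gives

$$\pi\ge\tau^n,\qquad L\big(y^{S\setminus\{i\}}\big)\le\pi/\tau\quad(i\in S),\qquad L(y^Sy_j)\le\tau\pi\quad(j\notin S).$$

The point $u=L(y^Sy)/\pi$ lies in $\Delta$ and has $u_j\le\tau$ for $j\notin S$. For $i\in S$, inequality (4) gives

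$$(Bu)_i\le\frac{\delta}{\pi}+\sqrt{\frac{n\delta}{\tau\pi}}\le\tau^3+\sqrt n\,\tau.$$

All coordinates of $Bu$ are at most one. Therefore

$$\lambda_*-\lambda_r\le q(u)=\sum_iu_i(Bu)_i\le(1+\sqrt n)\tau+n\tau\le2n\tau.$$

Let $\tau$ decrease to $\delta^{1/(n+3)}$. ∎

**Corollary 3.2.** *Let $n\ge3$ and $r\ge0$.*

1. *If $\lambda_r(M)=\lambda_{r+n}(M)$, then $\lambda_r(M)=\lambda_*(M)$. For any optimal state $L$ of level $r+n$ and any maximal set $S$ with $L(y^S)>0$, the point $L(y^Sy)/L(y^S)$ minimizes $q_M$ on $\Delta$.*
2. $\mathcal K_n^{(r)}\cap\operatorname{int}\mathrm{COP}_n\subseteq\operatorname{int}\mathcal K_n^{(r+n)}$.

*Proof.* Rescale $M$ so that $\operatorname{osc}(M)\le1$. The theorem gives exactness. With $\delta=0$, inequality (4) shows that the stated point $u$ has $(Bu)_i\le0$ on $S$, and maximality gives $u_j=0$ off $S$. Thus $q_M(u)\le\lambda_r$.

For part 2, suppose $\lambda_r\ge0$ and $\lambda_*>0$. If $\lambda_{r+n}\le0$, then $\lambda_r=\lambda_{r+n}=0<\lambda_*$, contrary to part 1. ∎

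**Remark 3.3 (Other directions).** Part 2 does not involve $J$, so it applies to thresholds along any direction $B\in\operatorname{int}\mathcal K_n^{(0)}$, as defined in [3]. If $M$ is copositive and $\varepsilon_{r,B}(M)>0$, then $\varepsilon_{r+n,B}(M)<\varepsilon_{r,B}(M)$.

## 4 Matrices of order five

For $n=5$ a single level suffices. The reason is that every strictly copositive matrix has a certificate with a positive linear multiplier, which can be mixed into the multiplier of the next level.

**Theorem 4.1.** *Let $r\ge0$ and $M\in\mathcal S^5$ with $\operatorname{osc}(M)\le1$. Then*

$$\lambda_{r+1}(M)-\lambda_r(M)\ \ge\ \tfrac13\big(\lambda_*(M)-\lambda_r(M)\big)^{3/2}.$$

*Consequently no matrix of order five has a plateau of positive length, and $\mathcal K_5^{(r)}\cap\operatorname{int}\mathrm{COP}_5\subseteq\operatorname{int}\mathcal K_5^{(r+1)}$.*

*Proof.* We may assume $\gamma=\lambda_*-\lambda_r>0$. Put $\mu=\lambda_*-\gamma/3$ and $B=M-\mu J$. Then $B$ is copositive, and $\gamma/3\le B_{ii}\le1$ by (1).

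Let $a(y)=\sum_i\sqrt{B_{ii}}\,y_i$. Apply Theorem 2.3 to the matrix with entries $B_{ij}/\sqrt{B_{ii}B_{jj}}$ and rescale the variables. This gives $a\,q_B\in T_3$. Moreover $\ell-a\in T_1$.

For an optimal state $L$ of level $r+1$, Lemma 2.1 now gives

$$\lambda_{r+1}=L(a\,q_M)+L\big((\ell-a)q_M\big)\ge\mu L(a)+\lambda_r\big(1-L(a)\big).$$

Since $L(a)\ge\sqrt{\gamma/3}$,

$$\lambda_{r+1}-\lambda_r\ge\tfrac23\gamma\sqrt{\gamma/3}\ge\tfrac13\gamma^{3/2}.$$

The inclusion follows as in Corollary 3.2. ∎

**Remark 4.2 (The threshold search always succeeds).** Let $M\in\mathrm{COP}_5\setminus\mathcal K_5^{(R)}$. Then

$$\varepsilon_0(M)>\varepsilon_1(M)>\dots>\varepsilon_{R+1}(M).$$

The single ray $M+\varepsilon J$ therefore contains a separator for each of the first $R+1$ steps. This proves in general the strict decrease observed numerically in [3]. The coefficient hierarchy behaves differently, since [3] exhibits a Horn scaling whose coefficient thresholds at levels eight and nine both equal $4/5$.

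## 5 Long plateaus and the optimal exponent

One family shows that both the window and the exponent in Theorem 3.1 have the right order. It encodes the knapsack problem of Theorem 2.4 and shrinks it toward a vertex of the simplex.

Let $l\ge2$, $N=2l+1$ and $n=2N+1=4l+3$. For $0<s\le1$, let $M_s$ be the matrix of the form

$$q_s=\sum_{i=1}^Ny_i\bar y_i+\sum_{i=1}^N(y_i+\bar y_i-sy_0)^2+\Big(\sum_{i=1}^N(y_i-\bar y_i)\Big)^2$$

in the variables $y_0,y_1,\bar y_1,\dots,y_N,\bar y_N$. The quantity $\operatorname{osc}(M_s)$ lies between positive constants depending only on $l$.

**Theorem 5.1.** *There are constants $c=c(l)>0$ and $C=C(l,r)$ such that, for $0<s\le1$,*

$$\lambda_0(M_s)=\lambda_{l-2}(M_s)=0,\qquad\lambda_*(M_s)\ge cs^2,\qquad\lambda_r(M_s)\le Cs^{l+1}\quad(r\ge0).$$

*Proof.* *The minimum.* Clearly $q_s\in T_2$, so $\lambda_0\ge0$. At a nonzero nonnegative zero of $q_1$ we would have $y_0>0$ and $y_i-\bar y_i=\pm y_0$ for every $i$. These $N$ numbers cannot sum to zero because $N$ is odd. Hence $q_1\ge c\,\ell^2$ on the orthant. Substituting $sy_0$ for $y_0$ gives $q_s\ge cs^2$ on $\Delta$.

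*The plateau.* Substitute

$$y_0=\frac1{1+Ns},\qquad y_i=\frac{sx_i}{1+Ns},\qquad\bar y_i=\frac{s(1-x_i)}{1+Ns},$$

and then apply the functional $E$ of Theorem 2.4. Call the resulting functional $L_s$. The substitution sends $\ell$ to $1$, and $L_s(q_s)=0$.

Consider a generator $y^\beta h^2$ of $T_{r+2}$, and let $b=|\beta|-\beta_0$. Up to a factor in $(0,1]$, it becomes

$$s^b\,e(x)\Big(\sum_js^jh_j(x)\Big)^2.$$

Here $e$ is a product of $b$ factors of the form $x_i$ or $1-x_i$, and $h_j$ has degree at most $j\le\deg h$. The coefficients of $h_j$ are $O(\|h\|)$, uniformly in $s$, where $\|h\|$ is any fixed norm.

Modulo the Boolean ideal, $e=e^2$. Hence $E(eg^2)\ge0$ whenever $b+\deg g\le l$. If $r\le l-2$, this covers every generator, so $L_s$ is a state of level $r$ and $\lambda_r=0$.

*Higher levels.* For arbitrary $r$, take $g=\sum_{j\le l-b}s^jh_j$, with $g=0$ if $b>l$. The term $s^bE(eg^2)$ is nonnegative, and every other term carries a factor $s^{l+1}$. Thus

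$$L_s(y^\beta h^2)\ge-C_1s^{l+1}\|h\|^2.$$

The uniform probability measure $\mu$ on $\Delta$ satisfies $\int y^\beta h^2\,d\mu\ge c_1\|h\|^2$ for all generators of $T_{r+2}$, with $c_1>0$. So $L_s+(C_1/c_1)s^{l+1}\mu$ is a positive multiple of a state of level $r$. Its total mass is at least one and its value on $q_s$ is $O(s^{l+1})$. ∎

**Corollary 5.2.** *For $n\ge11$, the maximal length of a plateau in order $n$ lies between $\lfloor(n-11)/4\rfloor$ and $n-1$. If also $n\equiv3\pmod4$, and an inequality*

$$\lambda_*-\lambda_0\le C(\lambda_k-\lambda_0)^\theta$$

*holds for some fixed $k$, $C$, $\theta>0$ and all $M\in\mathcal S^n$ with $\operatorname{osc}(M)\le1$, then $\theta\le8/(n+1)$.*

*Proof.* The first statement follows from Corollary 3.2 and Theorem 5.1, after duplicating variables to reach order $n$. For the second, rescale $M_s$ and let $s\to0$. The inequality forces $\theta(l+1)\le2$, and $l+1=(n+1)/4$. ∎

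## 6 Generic instances

The matrices of Section 5 have many optimal states. A plateau always requires this, so a small perturbation removes it.

For $c\in\mathbb R^n$ let $M_c=M+\frac12(c\mathbf 1^\top+\mathbf 1c^\top)$, so that $q_{M_c}=q_M+c^\top y$ on $\Delta$.

**Theorem 6.1.** *Let $M\in\mathcal S^n$.*

1. *For Lebesgue-almost every $c$ and all $r$, either $\lambda_r(M_c)=\lambda_*(M_c)$ or $\lambda_r(M_c)<\lambda_{r+1}(M_c)$.*
2. *If $c$ is Gaussian with mean zero and covariance $\sigma^2I$, then for every $r$,*

$$\mathbb E\big[\lambda_*(M_c)-\lambda_{r+1}(M_c)\big]\le2\|M\|_{\rm op}\Big(\frac{\pi\sqrt{2\log2n}}{\sigma}\;\mathbb E\big[\lambda_{r+1}(M_c)-\lambda_r(M_c)\big]\Big)^{1/2}.$$

*Proof.* *Part 1.* Each function $c\mapsto\lambda_r(M_c)$ is finite and concave. Hence they are all differentiable outside a common null set. Fix $c$ outside that set.

The mean of an optimal state is a supergradient, so all optimal states of level $r$ have the same mean $u$. Suppose $\lambda_{r+1}=\lambda_r$, and let $L$ be optimal at level $r+1$. Its restriction is optimal at level $r$. By Lemma 2.1, so is $L_{y_i}$ whenever $u_i>0$.

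Thus $L(y_iy_j)=u_iu_j$ whenever $u_i>0$. The same holds when $u_i=0$, since $0\le L(y_iy_j)\le u_i$. We conclude that

$$\lambda_r=L(q_{M_c})=q_{M_c}(u)\ge\lambda_*.$$

*Part 2.* We may assume $M\ne0$. Fix $c$, and let $L$ be optimal at level $r+1$, with mean $u$ and covariance $\Sigma=L\big((y-u)(y-u)^\top\big)\succeq0$. Then

$$\lambda_*(M_c)-\lambda_{r+1}(M_c)\le q_{M_c}(u)-L(q_{M_c})\le\|M\|_{\rm op}\operatorname{tr}\Sigma. \tag{5}$$

Let $\zeta$ be a standard Gaussian vector and put $w=1-\frac12\operatorname{sgn}(\zeta)^\top(y-u)$. This affine function is nonnegative at the vertices of $\Delta$ and has $L(w)=1$, so $L_w$ is a state of level $r$. Use it as a test state for $M_{c+t\zeta}$, where $t>0$, and average over $\zeta$. Since $\mathbb E\,w=1$ and $\mathbb E|\zeta_i|=\sqrt{2/\pi}$,

$$\mathbb E_\zeta\,\lambda_r(M_{c+t\zeta})\le\lambda_{r+1}(M_c)-\frac{t}{\sqrt{2\pi}}\operatorname{tr}\Sigma. \tag{6}$$

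Now average over $c$. The vector $c+t\zeta$ has the law of $(1+t^2/\sigma^2)^{1/2}c$. The function $c\mapsto\lambda_r(M_c)$ is $1$-Lipschitz in the maximum norm, and $\mathbb E\|c\|_\infty\le\sigma\kappa$ with $\kappa=\sqrt{2\log2n}$. Therefore

$$\mathbb E\,\lambda_r(M_{c+t\zeta})\ge\mathbb E\,\lambda_r(M_c)-\frac{\kappa t^2}{2\sigma}.$$

Together with (5) and (6), this gives

$$\frac{t\;\mathbb E[\lambda_*-\lambda_{r+1}]}{\sqrt{2\pi}\,\|M\|_{\rm op}}\le\mathbb E[\lambda_{r+1}-\lambda_r]+\frac{\kappa t^2}{2\sigma}.$$

Divide by $t$ and minimize the right side over $t>0$. ∎

**Remark 6.2 (The cones).** If $\mathcal K_n^{(r)}=\mathcal K_n^{(r+1)}$, then part 1 and continuity give $\lambda_r=\lambda_*$ on all of $\mathcal S^n$. Theorem 2.3 excludes this for $n\ge5$. Strictness of all consecutive inclusions, asked about in [3], is therefore a by-product.

## 7 Prescribed threshold profiles

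When the order is free, monotonicity is the only restriction on a finite profile. We build matrices whose first improvement comes at a chosen level, and then combine them.

Call a graph *obstructed* if it comes with a partition into $c$ nonempty cliques $V_1,\dots,V_c$ and has no stable set of size $c$. Write $Y_a=\sum_{v\in V_a}y_v$. The form of $I+tA_G$ is

$$\frac{\ell^2}{c}+\sum_a\Big(Y_a-\frac\ell c\Big)^2+2(t-1)\sum_{uv\in E_{\rm in}}y_uy_v+2t\sum_{uv\in E_{\rm out}}y_uy_v, \tag{7}$$

where $E_{\rm in}$ consists of the edges inside the cliques and $E_{\rm out}$ of the other edges.

Let $t\ge2$. Then $\lambda_r(I+tA_G)\ge1/c$. Equality holds exactly when some state of level $r$ annihilates every term of (7) after the first, a condition independent of $t$. No point of $\Delta$ annihilates all these terms, so $\lambda_*(I+tA_G)>1/c$. Let $\rho(G)<\infty$ be the first level at which the bound exceeds $1/c$.

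**Lemma 7.1 (One step at a chosen level).** *For every $s\ge1$ there is an obstructed graph with $\rho(G)=s$.*

*Proof.* *A graph with $\rho\ge s$.* Take the system of Theorem 2.5 with $D=3(s+1)$, and form its conflict graph as in [23, 24]. Each of the $c$ equations contributes its four satisfying assignments as a clique, and conflicting assignments are adjacent. This graph is obstructed.

Let $\chi_v$ be the cubic indicator of the assignment $v$. On forms $F$ of degree $s+1$, define $L(F)=E\big(F(\chi/c)\big)$. Products of indicators are idempotent modulo the Boolean ideal, so $L$ is nonnegative on $T_{s+1}$. For an edge $uv$, the product $\chi_u\chi_v$ lies in that ideal.

Finally, $Y_a$ becomes $(1-\nu_a)/c$, where $\nu_a$ indicates violation of the $a$th equation. Since $E(\nu_a^2)=E(\nu_a)=0$, Cauchy–Schwarz gives $E(\nu_ap)=0$ for $\deg p\le D$. So each factor $Y_a$ may be replaced by $1/c$, and $\ell$ by $1$. Hence $L$ is a state of level $s-1$ annihilating the required terms, and $\rho\ge s$.

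*Reaching equality.* Choose an obstructed graph with $\rho(G)\ge s$ and as few vertices as possible. Suppose $\rho(G)>s$, and let $L$ be optimal at level $s$ for $I+2A_G$. Then $L\big((Y_a-1/c)^2\big)=0$ for all $a$, and Cauchy–Schwarz gives $L(Y_a)=1/c$ and $L(Y_aY_b)=1/c^2$.

If every clique were a singleton, the graph would have an edge $uv$ with $L(y_uy_v)=1/c^2$, which is impossible. So some clique contains distinct vertices $u,v$ with $L(y_v)>0$.

By Lemma 2.1, $L_{y_v}$ is optimal at level $s-1$. It vanishes on $y_u$, and hence on every monomial divisible by $y_u$. It therefore defines a state of level $s-1$ for $G-u$ with value $1/c$. The graph $G-u$ is obstructed and has $\rho\ge s$, contradicting minimality. ∎

**Lemma 7.2 (Combining blocks).** *Let $b\ge0$. Suppose that the diagonal blocks of a symmetric block matrix $M$ belong to Parrilo's cones of level $r$ and have entries at least $-b$. If all other entries are at least $rb$, then $M\in\mathcal K^{(r)}$.*

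*Proof.* The case $r=0$ is immediate, so let $r\ge1$. Let $q_a$ be the form of block $a$, $\ell_a$ the sum of its variables, and $q_{\rm off}=q_M-\sum_aq_a$. Then

$$\ell^rq_M=\sum_a\ell_a^rq_a+\Big(\sum_a(\ell^r-\ell_a^r)q_a+\ell^rq_{\rm off}\Big).$$

The first sum lies in $T_{r+2}$. Coefficient by coefficient,

$$0\le\ell^r-\ell_a^r\le r(\ell-\ell_a)\ell^{r-1},\qquad q_a\ge-b\,\ell_a\ell,\qquad q_{\rm off}\ge rb\sum_a\ell_a(\ell-\ell_a).$$

So the expression in parentheses has nonnegative coefficients. ∎

**Theorem 7.3.** *For any real numbers $e_0\ge e_1\ge\dots\ge e_R=0$ there is a copositive matrix $M$ with $\varepsilon_r(M)=e_r$ for $r\le R$ and $\varepsilon_r(M)=0$ for $r\ge R$.*

*Proof.* For $1\le s\le R$, let $G_s$ be given by Lemma 7.1, with $c_s$ cliques. Put

$$B_s=\Lambda\big(I+2A_{G_s}-J/c_s\big)-e_{s-1}J.$$

Then $\lambda_r(B_s)=-e_{s-1}$ for $r<s$. If $\Lambda$ is large enough, $\lambda_r(B_s)\ge0$ for $r\ge s$.

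Let $M$ have diagonal blocks $B_1,\dots,B_R$ and the $1\times1$ block $0$, and set all other entries equal to a sufficiently large constant. For $r\le R$, Lemma 7.2 applied to $M+e_rJ$ gives $\lambda_r(M)\ge-e_r$. The principal submatrix $B_{r+1}$, or the zero block when $r=R$, gives the reverse inequality. In particular $M\in\mathcal K^{(R)}$. ∎

## 8 Consequences for stability-number bounds

The bounds of de Klerk and Pasechnik [25] on the stability number $\alpha(G)$ are

$$\vartheta^{(r)}(G)=\min\{\theta:\theta(I+A_G)-J\in\mathcal K^{(r)}\}=\frac1{\lambda_r(I+A_G)}.$$

The level at which they become exact has been studied extensively, most recently in [9, 26]. The next theorem concerns the levels before that one. It answers the question of [3] for all levels simultaneously.

**Theorem 8.1.** *For any integers $v_0\ge v_1\ge\dots\ge v_R=0$, with $R\ge1$, there are a graph $G$ and a positive integer $C$ such that*

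$$\vartheta^{(r)}(G)=\alpha(G)+Cv_r\qquad(0\le r\le R).$$

*In particular, every finite set of positive integers is the set of levels $r$ at which $\vartheta^{(r)}(G)<\vartheta^{(r-1)}(G)$, for some graph $G$.*

*Proof.* *Blowing up.* Let $H^{[t]}$ be obtained from a graph $H$ by replacing each vertex with $t$ pairwise nonadjacent copies. Write $Y_v$ for the sum of the variables of the copies of $v$. The form of $I+A_{H^{[t]}}$ is

$$\frac1t\,Y^\top(I+tA_H)Y+\sum_{v,j}\Big(y_{vj}-\frac{Y_v}t\Big)^2.$$

Apply Lemma 2.2 to the map $y\mapsto Y$ and to the substitution $y_{vj}=Y_v/t$. This gives

$$\vartheta^{(r)}(H^{[t]})=\frac{t}{\lambda_r(I+tA_H)}.$$

*Choosing the heights.* Take $G_s$ and $c_s$ as in Section 7, and $\eta>0$ with $\lambda_s(I+2A_{G_s})\ge(1+\eta)/c_s$ for $1\le s\le R$. Put $C=\prod_sc_s$, and choose an integer $N\ge\max\{R+1,\,v_0/\eta\}$. Let

$$t_s=\frac{C(N+v_{s-1})}{c_s}\ge2,\qquad H_s=G_s^{[t_s]}.$$

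For $r<s$ we have $\vartheta^{(r)}(H_s)=C(N+v_{s-1})$. For $r\ge s$, since $\lambda_r(I+tA_{G_s})$ is nondecreasing in both $r$ and $t$,

$$\vartheta^{(r)}(H_s)\le\frac{C(N+v_0)}{1+\eta}\le CN.$$

*Joining.* Let $H_0$ be the edgeless graph on $CN$ vertices, for which every bound equals $CN$. Form $G$ from the disjoint union of $H_0,\dots,H_R$ by adding all edges between different parts.

For $r\le R$, the largest level-$r$ bound among the parts is $\theta=C(N+v_r)$, so $\vartheta^{(r)}(G)\ge\theta$. The matrix $\theta(I+A_G)-J$ has entries at least $-1$, and its entries between parts equal $\theta-1\ge r$. Lemma 7.2 gives $\vartheta^{(r)}(G)=\theta$.

Finally, $CN\le\alpha(G)\le\vartheta^{(R)}(G)=CN$. ∎

## 9 Lasserre's hierarchy

Let $P=\{x\in\mathbb R^N:g_1(x)\ge0,\dots,g_m(x)\ge0\}$ be nonempty and compact, where the $g_j$ are nonconstant polynomials. Put $g_0=1$, and let $f_*$ be the minimum of a polynomial $f$ on $P$.

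A linear functional $L$ on polynomials of degree at most $2r$ is *feasible at level $r$* if $L(1)=1$ and $L(g_jh^2)\ge0$ whenever $\deg(g_jh^2)\le2r$. Lasserre's bound [27] is the infimum $f_r$ of $L(f)$ over these functionals. We consider levels with $2r\ge\max\{2,\deg f,\deg g_j\}$. This is the hierarchy of Putinar type. The hierarchy of Schmüdgen type uses all products of distinct $g_j$ in place of the $g_j$.

We use two standard facts [28].

- If a ball constraint $R^2-\|x\|^2$ is among the $g_j$, the feasible functionals of each level form a compact set.
- If $P$ has nonempty interior and $f_r$ is finite, then

$$f-f_r=\sum_{j\ge0}g_j\sigma_j,\qquad\sigma_j\text{ sums of squares},\quad\deg(g_j\sigma_j)\le2r. \tag{8}$$

The following lemma is the familiar ideal property of kernels of moment matrices [28]. Put $r_j=r-\lceil\deg g_j/2\rceil$.

**Lemma 9.1.** *Let $L$ be feasible at level $r+k$, with $k\ge1$. If $\deg h\le r_j$ and $L(g_jh^2)=0$, then $L(g_jhb)=0$ whenever $\deg b\le r_j+2k-1$.*

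*Proof.* The form $\langle a,b\rangle=L(g_jab)$ is positive semidefinite on polynomials of degree at most $r_j+k$, and $h$ lies in its kernel. If $ph$ lies in the kernel and $\deg p\le k-2$, then

$$\langle x_iph,x_iph\rangle=\langle ph,x_i^2ph\rangle=0.$$

By induction, $ph$ lies in the kernel for every monomial $p$ of degree at most $k-1$. Every monomial of degree at most $r_j+2k-1$ is the product of such a $p$ and a monomial of degree at most $r_j+k$. ∎

**Theorem 9.2.** *Suppose that a ball constraint is present. For every $f$ and almost every $c\in\mathbb R^N$, the bounds for $f+c^\top x$ increase strictly at each level until they are exact. This holds for both types of hierarchy.*

*Proof.* As in Theorem 6.1, for almost every $c$ the optimal functionals of each level share a common mean. Fix such a $c$ and absorb $c^\top x$ into $f$.

Suppose $f_r=f_{r+1}$. Let $L$ be optimal at level $r+1$, put $u=L(x)$, and define $L^i(p)=L\big((x_i-u_i)p\big)$ for $\deg p\le2r$.

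By Lemma 9.1 with $k=1$, the kernel of each level-$r$ form $L(g_jab)$ is contained in the kernel of $L^i(g_jab)$. Also $L^i(1)=0$. Hence $L\pm tL^i$ are feasible at level $r$ for small $t>0$. Their average is optimal at that level, so both are optimal and have the same mean.

It follows that $L\big((x_i-u_i)^2\big)=0$ for every $i$. Lemma 9.1, now with base level $1$ and $k=r$, shows that $L(p)=p(u)$ for $\deg p\le2r$. Thus $u\in P$ and $f(u)=f_r$. The argument for products of the $g_j$ is the same. ∎

**Theorem 9.3.** *Let $f$ be quadratic, and let $P$ be a polytope with nonempty interior defined by $m$ affine inequalities. In the hierarchy of Putinar type,*

$$f_r=f_{r+m+2}\quad\Longrightarrow\quad f_r=f_*.$$

*For every $m\ge14$ with $m\equiv2\pmod4$, some such problem has a plateau of length $(m-10)/4$.*

*Proof.* *An optimal functional.* By Farkas' lemma, there is $R>0$ such that each $R\pm x_i$ is a nonnegative combination of $g_0,\dots,g_m$. We have

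$$2R(R^2-x_i^2)=(R-x_i)(R+x_i)^2+(R+x_i)(R-x_i)^2.$$

Multiply by squares of monomials and argue by induction. A functional feasible at level $t+1$ then satisfies $L(x^{2\alpha})\le R^{2|\alpha|}$ for $|\alpha|\le t$, so all its moments of degree at most $2t$ are bounded.

Take $t=r+m+1$. The bound $f_{t+1}=f_r$ is finite, and a minimizing sequence at level $t+1$ has a limit point $L$ feasible at level $t$ with $L(f)=f_r$.

*Optimality conditions.* Apply $L$ to (8). Every term vanishes, so Lemma 9.1 with $k=m+1$ applies to each square occurring in $\sigma_j$. For $\deg p\le2m+1$ it gives

$$L(p\,g_j\sigma_j)=0,\qquad L(p\,g_j\,\partial_i\sigma_j)=0. \tag{9}$$

Differentiating (8), we obtain for the same $p$

$$L(p\,\partial_if)=\sum_{j\ge1}L(p\,\sigma_j)\,\partial_ig_j. \tag{10}$$

*Selecting a branch.* Choose a maximal set $S\subseteq[m]$ such that $w=\prod_{j\in S}g_j^2$ has $L(w)>0$. Put $u=L(wx)/L(w)$. Then $g_j(u)=L(wg_j)/L(w)\ge0$, so $u\in P$.

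For $j\notin S$, maximality gives $L(wg_j^2)=0$, and Cauchy–Schwarz gives $g_j(u)=0$. For $j\in S$, the polynomial $g_j$ divides $w$, so $L(w\sigma_j)=0$ by (9).

Use (10) with $p=w\,(x_i-u_i)$ and sum over $i$. By (9),

$$L\big(w\,(x-u)^\top\nabla f\big)=\sum_{j\ge1}L\big(w\sigma_j(g_j-g_j(u))\big)=-\sum_{j\ge1}g_j(u)L(w\sigma_j)=0.$$

Since $f$ is quadratic, the left side equals $2\big(L(wf)-f(u)L(w)\big)$. Equations (8) and (9) give $L(wf)=f_rL(w)$. Hence $f(u)=f_r$.

*Sharpness.* Let $N=2l+1$ with $l\ge3$, and describe $[0,1]^N$ by its $m=2N$ facet inequalities. The polynomial

$$f=\sum_ix_i(1-x_i)+\Big(\sum_ix_i-\frac N2\Big)^2$$

is positive on the cube. The identity $x(1-x)=x(1-x)^2+(1-x)x^2$ gives $f_2\ge0$.

The functional $E$ of Theorem 2.4 is feasible at level $l$, because $E(x_ih^2)=E\big((x_ih)^2\big)$ and likewise for $1-x_i$. It has $E(f)=0$. So $f_2=f_l=0<f_*$, and $l-2=(m-10)/4$. ∎

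With nonlinear constraints the two types of hierarchy differ.

**Proposition 9.4.** *Consider problems in $N$ variables with $m$ constraints, including a ball constraint. Assume that all degrees are at most $d$ and that $P$ has nonempty interior.*

1. *For the hierarchy of Schmüdgen type, there is $k=k(N,m,d)$ such that $f_r=f_{r+k}$ implies $f_r=f_*$.*
2. *For the hierarchy of Putinar type, plateaus of unbounded length occur with $N=3$, $m=5$ and $d=2$.*

*Proof.* *Part 1.* Suppose $f_r<f_*$. Then no point of $P$ satisfies $f=f_r$. The Positivstellensatz gives an identity

$$-1=\tau+p\,(f-f_r),$$

where $\tau$ is a sum of squares weighted by products of the $g_j$. The degrees of all its terms can be bounded in terms of $N,m,d$ alone [29]. Choose $k$ so that these degrees are at most $2k-1$.

If $f_{r+k}=f_r$, an optimal $L$ of level $r+k$ has $L\big(p(f-f_r)\big)=0$, by (8) and Lemma 9.1. It also has $L(\tau)\ge0$. This contradicts the identity.

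*Part 2.* We adapt the leading-term obstruction of Jacobi and Prestel [30]. Minimize $z$ subject to

$$x\ge0,\qquad y\ge0,\qquad z\ge0,\qquad z-1-xy\ge0,\qquad R^2-x^2-y^2-z^2\ge0,$$

with $R>1$. The minimum is $1$, and every bound is at least $0$. Fix a level $t$.

For sums of squares $\sigma_0,\dots,\sigma_3\in\mathbb R[x,y]$, not all zero, the polynomial

$$\sigma_0+x\sigma_1+y\sigma_2-(1+xy)\sigma_3$$

is nonzero. Indeed, the lexicographic leading exponents of its nonzero terms lie in different classes modulo two.

Restrict the four terms to degree at most $2t$, and normalize their Gram matrices to have total trace one. The resulting polynomials form a compact convex set avoiding zero. Some linear functional $L$ is strictly positive on this set, and we scale it so that $L(1)=1$.

Extend $L$ to three variables by setting $z=0$. It satisfies the level-$t$ conditions for the first four constraints. It is positive definite on squares in $x,y$, so it also satisfies the ball condition for large $R$. For such $R$ we have $f_1=f_t=0<f_*$. ∎

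## 10 Conclusions

A run of equal sum-of-squares bounds carries information about optimality. For Parrilo's hierarchy, $n$ steps without improvement prove exactness at any level, and a linear number of steps is necessary. One step suffices for all matrices of order five and for almost all matrices of any order. Without a restriction on the order, every finite pattern of progress occurs. The generic rule and the linear window extend to Lasserre's hierarchy in the forms proved in Section 9.

Three questions remain open here. The first is the leading constant in the maximal plateau length, which lies between $1/4$ and $1$. The second is the smallest order in which a plateau occurs, which lies between $6$ and $15$. The third is whether, for some fixed $n$, plateaus of Parrilo's hierarchy occur at arbitrarily high levels. Theorem 3.1 bounds their length but does not exclude them.

## References

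1. P. A. Parrilo, *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization*, PhD thesis, Caltech (2000).
2. I. M. Bomze, E. de Klerk, Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *J. Global Optim.* 24 (2002).
3. J. Shen, H. Zhong, Explicit separators for consecutive levels of Parrilo's sum-of-squares hierarchy over the copositive cone, arXiv:2608.27743 (2026).
4. K. Fang, H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Math. Program.* 190 (2021).
5. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638 (2026).
6. R. Curto, L. Fialkow, The truncated complex $K$-moment problem, *Trans. Amer. Math. Soc.* 352 (2000).
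7. J. Nie, Certifying convergence of Lasserre's hierarchy via flat truncation, *Math. Program.* 142 (2013).
8. J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Program.* 146 (2014).
9. M. Schweighofer, L. F. Vargas, Sum-of-squares certificates for copositivity via test states, *SIAM J. Appl. Algebra Geom.* 8 (2024).
10. L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM J. Optim.* 1 (1991).
11. E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, *Math. Program.* 58 (1993).
12. B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *FOCS* (2011).
13. R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields* 176 (2020).
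14. S. Burer, D. Vandenbussche, A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations, *Math. Program.* 113 (2008).
15. J. Nie, Z. Yang, X. Zhang, A complete semidefinite algorithm for detecting copositive matrices and tensors, *SIAM J. Optim.* 28 (2018).
16. D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Comput. Complexity* 10 (2001).
17. M. Laurent, Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope, *Math. Oper. Res.* 28 (2003).
18. D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* 259 (2001).
19. G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, *FOCS* (2008).
20. A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.* 17 (1996).
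21. L. F. Zuluaga, J. Vera, J. Peña, LMI approximations for cones of positive semidefinite forms, *SIAM J. Optim.* 16 (2006).
22. P. J. C. Dickinson, M. Dür, L. Gijben, R. Hildebrand, Scaling relationship between the copositive cone and Parrilo's first level approximation, *Optim. Lett.* 7 (2013).
23. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques, *J. ACM* 43 (1996).
24. M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, *STOC* (2009).
25. E. de Klerk, D. V. Pasechnik, Approximation of the stability number of a graph via copositive programming, *SIAM J. Optim.* 12 (2002).
26. J. Baek, L. F. Vargas, Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices, arXiv:2609.01010 (2026).
27. J. B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* 11 (2001).
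28. M. Laurent, Sums of squares, moment matrices and optimization over polynomials, in *Emerging Applications of Algebraic Geometry*, Springer (2009).
29. H. Lombardi, D. Perrucci, M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, *Mem. Amer. Math. Soc.* 263 (2020).
30. T. Jacobi, A. Prestel, Distinguished representations of strictly positive polynomials, *J. Reine Angew. Math.* 532 (2001).
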